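# Optimal Width for the Smooth Discovery of Cyclic and Dihedral Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the subgroup discovery model of Karjol, Kashyap and Prathosh, in which a trainable linear layer feeds a network invariant under a fixed group $G$. Their construction reaches the cyclic and dihedral groups on $k$ of $n$ coordinates with a layer of width $2n$, provided that $k$ divides $n$. We determine the cost of dropping this condition. To represent the invariant polynomials of degree at most $r$ for all $k\le n$ with a $C^r$ network, the best permutation group $G$ needs width
$$\Theta\big(\min\{n^{2-1/r},\ n^2/\log n\}\big),$$
with constants independent of $r$. For each fixed $r\ge3$, the lower bound holds for almost every target, even when the layer is trained on that target. A scalar Deep Sets network needs width $(1+o(1))n^r/r!$ for fixed $r\ge 2$, and $e^{\Omega(\sqrt n)}$ for all degrees at once. If $G$ may act by rotations instead of permutations, width $3n$ suffices.

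## 1 INTRODUCTION

### 1.1 Background

An invariant network has a symmetry built into its architecture, so the symmetry must be chosen before training. When it is unknown, one would like a single architecture whose parameters select among many symmetries. This is most useful if the single architecture is much smaller than all the specialized ones put together.

### 1.2 Subgroup Discovery with a Fixed Backbone

Karjol et al. (2023) study models $x\mapsto\phi(Mx)$, where $M$ is trainable and $\phi$ is invariant under a fixed permutation group $G$. We call $G$ the *backbone*. With width $2n$, a symmetric backbone reaches every $S_k$ with $k\le n$ (their Theorem 4.3). A cyclic or dihedral backbone reaches $\mathbb Z_k$ or $D_{2k}$ when $k\mid n$ (their Theorem 4.4). They test the cyclic construction on cubic polynomial regression.

These constructions turn polynomial targets into polynomials $\phi$. In the first case this follows from the theory of power sums. In the second, $\phi$ can average the $n/k$ periods of its input and then apply the target.

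Their Theorem 4.5 allows an arbitrary $G$. One could therefore hope that a better backbone removes the divisibility condition while keeping linear width and smoothness. We show that no permutation group does so, and we find the best width possible.

### 1.3 Contributions

- We prove that every permutation backbone needs width $\Omega(\min\{n^{2-1/r},n^2/\log n\})$ to reach all cyclic, or all dihedral, targets of degree $r$ (Theorem 4.12). For cubics this is $\Omega(n^{5/3})$.
- We extend the bound to almost every individual target (Corollary 4.13).
- We match the bound with backbones that handle $S_k$, $\mathbb Z_k$ and $D_{2k}$ together (Theorems 4.8 and 4.9).
- We determine the width of the scalar Deep Sets backbone, including its leading constant (Theorem 4.7).
- We show that a rotation backbone removes the divisibility condition at linear width (Proposition 4.14).

## 2 PRIOR WORK

### 2.1 Group Invariant Networks

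Maron et al. (2019) and Kicki et al. (2020) give universal architectures for a known permutation group. Dym and Gortler (2025) show that separating orbits takes far fewer invariants than generating the invariant ring. Our lower bounds exploit the fact that smooth representation requires generators. The abundance of generators for cyclic groups is classical (Dixmier et al., 1987).

### 2.2 Permutation Invariant Networks

Zaheer et al. (2017) introduced Deep Sets. Wagstaff et al. (2019), Zweig and Bruna (2022) and Syed et al. (2026) prove lower bounds on its internal embedding dimension. We bound the number of *inputs* to the invariant network, and place no limit on its internal size.

### 2.3 Automatic Symmetry Discovery

The closest lower bound is due to Karjol et al. (2024). For $k\ge3$, they show that a $k\times k$ matrix followed by an $S_k$-invariant function cannot express every $\mathbb Z_k$-invariant function. They also remove the divisibility condition by feeding pairs $(x_i,x_{i+1})$ to a set network, on a domain that omits inputs with repeated coordinates. We work on the full cube.

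Goel et al. (2026) select a subgroup by supplying fixed edge features to a graph network. In our terms this gives width $O(n^2)$ for cyclic and dihedral groups, and Theorem 4.9 borrows their use of a symmetry-breaking input. We know of no earlier superlinear lower bound that holds for all permutation backbones.

## 3 PRELIMINARIES

Let $X=[0,1]^n$, with coordinates $x_0,\dots,x_{n-1}$.

1. **Subgroups.** The groups $S_k$, $\mathbb Z_k$ and $D_{2k}$ move the first $k$ indices and fix the rest. The last two consist of the maps $i\mapsto i+t$ and $i\mapsto\pm i+t$ modulo $k$. Their conjugates are handled by permuting the columns of $M$.

2. **Backbone and layer.** A backbone of width $N$ is a group $G\le S_N$ permuting the coordinates of $\mathbb R^N$. The width counts channels, tensor entries and coordinates that $G$ fixes. A layer is an affine map $T(x)=Mx+b$ from $\mathbb R^n$ to $\mathbb R^N$.

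3. **Enforcing a subgroup.** A layer $T$ *enforces* $H$ if for each $h\in H$ there is $g\in G$ with $Th=gT$. This is Condition 1 of Theorem 4.5 in Karjol et al. (2023).

   It holds exactly when $\phi\circ T$ is $H$-invariant for every $G$-invariant polynomial $\phi$. For the nontrivial direction, invariant polynomials separate $G$-orbits. Hence the finitely many affine subspaces $\{x:T(hx)=gT(x)\}$ cover $X$, and one of them must be $\mathbb R^n$.

4. **Polarized power sums.** For an array $v\in\mathbb R^{m\times c}$ and $0\ne\alpha\in\mathbb N^c$, put $P_\alpha(v)=\sum_i\prod_a v_{ia}^{\alpha_a}$. These generate the polynomials invariant under row permutations (Weyl, 1939).

5. **Minimal zero-sum multisets.** We write $\beta_s(p)$ for the number of multisets of $s$ residues modulo $p$ that sum to zero and have no nonempty proper submultiset summing to zero.

6. **Exceptional primes.** A prime is *exceptional* for $G$ if it divides the order of a composition factor of $G$ other than an alternating group $A_m$ with $m\ge5$.

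## 4 PROPOSED WORK

### 4.1 Problem statement

Let $r\in\{1,2,\dots,\infty\}$. We say that $G$ **realizes $H$ to degree $r$** if some layer $T$ enforces $H$ and has the following property. Every $H$-invariant polynomial of degree at most $r$ equals $\phi\circ T$ on $X$ for some $G$-invariant $\phi\in C^r(\mathbb R^N)$.

Enforcement is what makes this a statement about symmetry, since without it the trivial backbone would represent every target. We seek the least width of one backbone that realizes all $\mathbb Z_k$, or all $D_{2k}$, with $k\le n$. Put
$$w_r(n)=\min\{n^{2-1/r},\ n^2/\log n\},\qquad 1/\infty=0.$$

We use the following four published results.

**Theorem 4.1** (Jordan and Manning; Wielandt, 1964, Theorem 13.10). *Let $G\le S_N$ be primitive and not contain $A_N$. Suppose an element of $G$ of prime order $p$ has exactly $q$ cycles of length $p$, where $p\ge\max\{11,2q-1\}$. Then it has at most $4q$ fixed points.*

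**Theorem 4.2** (Guralnick and Liebeck, 2019, sharpening a result of Babai). *Let $m>22$. If a permutation group of degree less than $m(m-1)$ maps onto $A_m$, then one of its subgroups is mapped isomorphically onto $A_m$.*

**Theorem 4.3** (Dixon and Mortimer, 1996, Theorem 5.2A). *For $m\ge10$, a proper subgroup of $A_m$ of index less than $\binom m2$ is a point stabilizer.*

**Theorem 4.4** (Alon et al., 2009, Theorem 1.3(a)). *There is an absolute constant $C_0$ such that, for all positive integers $k$ and $r$, some $U\subseteq\mathbb Z/k$ with $|U|\le C_0k^{1-1/r}$ contains a translate of every set of at most $r$ residues.*

### 4.2 Taylor forms at the center of the cube

Fix a prime $p\le n$, a generator $h$ of $\mathbb Z_p$, and an integer $s\ge2$. Let $R_s$ be the space of $\mathbb Z_p$-invariant forms of degree $s$ in $n$ variables, and set
$$Q_s=R_s\Big/\sum_{0<i<s}R_iR_{s-i}.$$
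Every permutation fixes $x^*=(\tfrac12,\dots,\tfrac12)$. For a $\mathbb Z_p$-invariant $C^s$ function $f$, let $\tau_s(f)\in Q_s$ be the class of its degree-$s$ Taylor form at $x^*$.

**Lemma 4.5.** *Let $2\le s\le r$. Under $\tau_s$, the $\mathbb Z_p$-invariant polynomials of degree at most $r$ map onto a space of dimension $\beta_s(p)$. The $D_{2p}$-invariant ones map onto a space of dimension at least $\beta_s(p)/2$. Moreover,*
$$\beta_s(p)\ge\Big(1-\frac{2^{s-1}}p\Big)\frac{p^{s-1}}{s!}.\tag{1}$$

*Proof.* An invariant form $F$ is the Taylor form of the invariant polynomial $F(x-x^*)$. So the first image is all of $Q_s$.

Complexify, and replace the first $p$ variables by their Fourier coordinates $z_0,\dots,z_{p-1}$. Then $R_s$ has a basis of monomials whose frequencies sum to zero modulo $p$. The subspace being divided out is spanned by those that factor into two nonconstant invariant monomials. The remaining monomials correspond to minimal zero-sum multisets, so $\dim Q_s=\beta_s(p)$.

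The reflection $z_j\mapsto z_{-j}$ permutes this basis of $Q_s$, so its fixed space has dimension at least $\beta_s(p)/2$. By averaging, each fixed class has a $D_{2p}$-invariant representative.

Finally, there are $p^{s-1}$ ordered zero-sum $s$-tuples. In a nonminimal one, some nonempty subset of the first $s-1$ positions sums to zero. There are fewer than $2^{s-1}$ such subsets, and each accounts for $p^{s-2}$ tuples. A multiset has at most $s!$ orderings, which gives (1). ∎

**Lemma 4.6.** *Let $B\le G$ fix $T(x^*)$ and contain an element $\sigma$ with $Th=\sigma T$. Let $\mathcal F$ be a set of nonconstant $B$-invariant forms such that every $B$-invariant form of degree $s$ is a polynomial in them. Then every $G$-invariant $\phi\in C^s$ satisfies*
$$\tau_s(\phi\circ T)\in\operatorname{span}\{[F\circ M]:F\in\mathcal F,\ \deg F=s\}.$$

*Proof.* Let $\phi_s$ be the degree-$s$ Taylor form of $\phi$ at $T(x^*)$. It is $B$-invariant because $B$ fixes that point. The corresponding Taylor form of $\phi\circ T$ is $\phi_s\circ M$.

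Write $\phi_s$ as a linear combination of products of members of $\mathcal F$, each product having degree $s$. Since $Mh=\sigma M$, every $F\circ M$ is $\mathbb Z_p$-invariant. Products with two or more factors therefore vanish in $Q_s$. ∎

### 4.3 The scalar Deep Sets backbone

We begin with the backbone of Theorem 4.3 of Karjol et al. (2023), enlarged to any width.

**Theorem 4.7.** *Consider backbones $S_m$ that permute $m$ coordinates and fix the others.*

1. *For fixed $r\ge2$, the least width that realizes all $\mathbb Z_k$, $k\le n$, to degree $r$ is $(1+o(1))\,n^r/r!$.*
2. *For $r=\infty$, the width must be at least $\exp\big((\pi\sqrt{2/3}-o(1))\sqrt n\big)$.*

*Proof.* **Lower bounds.** Let $p$ be the largest prime at most $n$, so that $p=(1-o(1))n$. Let $T$ realize $\mathbb Z_p$, with $Th=\sigma T$.

Partition the $m$ permuted coordinates into the level sets $J$ of $T(x^*)$. The stabilizer of $T(x^*)$ is $B=\prod_J\operatorname{Sym}(J)$, and it contains $\sigma$. Its invariants are generated by the fixed coordinates and the power sums over each $J$. By Lemma 4.6, each $J$ contributes at most one spanning vector of $Q_s$.

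The rows of $M$ indexed by $J$ form a multiset of linear forms that $\mathbb Z_p$ preserves. If $|J|<p$, each of these forms is invariant, so their $s$-th power sum vanishes in $Q_s$. By Lemma 4.5, at least $\beta_s(p)$ level sets therefore have size at least $p$. Thus
$$m\ge p\,\beta_s(p)\qquad(2\le s\le r).$$

For fixed $r$, apply (1) with $s=r$. For $r=\infty$, every partition of $p$ into at least two parts is a minimal zero-sum multiset. So $m\ge\sum_{s=2}^p\beta_s(p)$ is at least the number of these partitions. The Hardy–Ramanujan formula gives part 2.

**Upper bound.** Fix $k\le n$. Powers of linear forms span all forms. Hence the sums $\sum_{g\in\mathbb Z_k}\ell(gx)^s$ span the invariant forms of degree $s$ in the first $k$ variables. Choose a basis of such sums for each $1\le s\le r$.

Give each basis element a block of $k$ rows $\ell(gx)+\lambda$. Choose the constants $\lambda$ so that different blocks take values on $X$ in disjoint compact intervals avoiding $0$. Pad with zero rows, and copy $x_k,\dots,x_{n-1}$ to fixed coordinates. This layer enforces $\mathbb Z_k$.

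For a given block, take a smooth $\gamma$ that equals $(t-\lambda)^s$ on its interval and vanishes at $0$ and on all the other intervals. Then $\sum_{j\le m}\gamma(y_j)$ returns its basis element. Every target is a polynomial in these sums and the fixed coordinates.

By Burnside's lemma, the number of rows used in degree $s$ is the sum, over all shifts, of the number of degree-$s$ monomials that the shift fixes. A nonidentity shift contributes only if its order divides $s$. There are at most $s$ such shifts, and each fixes at most $k^{s/2}$ monomials. The width is thus at most
$$n+\sum_{s=1}^r\Big[\tbinom{n+s-1}{s}+s\,n^{s/2}\Big]=\frac{n^r}{r!}+O_r(n^{r-1}).\qquad∎$$

### 4.4 Two smaller backbones

**Theorem 4.8** (Bounded degree). *For finite $r$, one backbone of width $O(n^{2-1/r})$ realizes all $S_k$, $\mathbb Z_k$ and $D_{2k}$, $k\le n$, to degree $r$. The implied constant is absolute. The layers are $0/1$ matrices without bias, and $\phi$ is a polynomial of degree at most $r$.*

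*Proof.* Let $S_{2n}$ permute the rows of a $2n\times\lceil C_0n^{1-1/r}\rceil$ array, and add $n$ fixed coordinates. The fixed coordinates receive $x_k,\dots,x_{n-1}$, and all unused entries are zero.

For $H=\mathbb Z_k$ or $D_{2k}$, take $U$ from Theorem 4.4. For each $g\in H$, fill one row with $(x_{g(t)})_{t\in U}$. The action of $H$ permutes these rows, so the layer enforces $H$.

Consider a nonconstant monomial of degree at most $r$ in the first $k$ variables. One of its shifts has all its indices in $U$. Its sum over $H$ is therefore a polarized power sum of the array. Every target is a linear combination of such sums and the constant $1$, multiplied by monomials in the fixed coordinates.

For $S_k$, place $x_0,\dots,x_{k-1}$ in the first column and use ordinary power sums. ∎

**Theorem 4.9** (All degrees). *One backbone of width at most $(1+o(1))\,n^2/\log n$ realizes all $S_k$, $\mathbb Z_k$ and $D_{2k}$, $k\le n$, to degree $\infty$, with polynomial $\phi$.*

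*Proof.* **Selecting a cycle.** Write $Y_u=\{0,\dots,u-1\}$. Let $(\varepsilon,\pi)\in\{\pm1\}\times S_u$ act on $\{\pm1\}\times Y_u^2$ by $(\delta,i,j)\mapsto(\varepsilon\delta,\pi i,\pi j)$. For $1\le a\le u$, put
$$\Lambda_a=\{(\delta,\ i,\ i+\delta\bmod a):\delta=\pm1,\ i\in Y_a\}.$$
The pair $(\varepsilon,\pi)$ preserves $\Lambda_a$ exactly when $\pi$ preserves $Y_a$ and acts there as $i\mapsto\varepsilon i+t \pmod a$ for some $t$. Let $\Lambda_a^+$ be the part with $\delta=1$. Its stabilizer has the same description with $\varepsilon=1$.

**The backbone.** Let $G$ be the direct product of the following groups, acting on disjoint sets of coordinates.

- For $u=\lfloor n^{2/3}\rfloor$, the group $\{\pm1\}\times S_u\times S_u$. It acts on a data grid $Y_u\times Y_u$ and on two bias sets $\{\pm1\}\times Y_u^2$, one for each copy of $S_u$. The sign is shared.
- For each prime power $q\in(n^{2/3},n]$, with $v=\lfloor n/q\rfloor$, the group $D_{2q}\times S_v$. It acts on a data grid $Y_q\times Y_v$ and on one bias set $\{\pm1\}\times Y_v^2$. The sign is that of the dihedral element.
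- The group $S_n$, acting on $n$ coordinates.

Add $n$ fixed coordinates, which receive $x_k,\dots,x_{n-1}$. The first factor has width $O(n^{4/3})$. There are $(1+o(1))n/\log n$ factors of the second kind, each of width at most $n+2n^{2/3}$. This gives the stated total. The last factor handles $S_k$ by power sums.

**The layer.** Let $H=\mathbb Z_k$ or $D_{2k}$. We factor $k=k_1k_2$ into coprime integers as follows. Call the maximal prime powers dividing $k$ its *components*.

- If some component $q$ exceeds $n^{2/3}$, take $k_1=q$ and use the factor belonging to $q$.
- Otherwise, if some component is at least $n^{1/3}$, take it as $k_1$.
- Otherwise, multiply components until the product reaches $n^{1/3}$ or none remain, and call the product $k_1$.

In the last two cases $k_1,k_2\le u$, and we use the first factor.

For $i<k$, place $x_i$ at grid position $(i\bmod k_1,\ i\bmod k_2)$. On the bias set of each symmetric group in the chosen factor, place the indicator of the corresponding $\Lambda_{k_j}$ if $H=D_{2k}$, or of $\Lambda_{k_j}^+$ if $H=\mathbb Z_k$. All unused coordinates are zero.

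Let $G_b$ be the stabilizer of the resulting bias vector $b$. By the Chinese remainder theorem, $G_b$ preserves the $k$ occupied grid positions and induces exactly $H$ on them. Hence the layer enforces $H$.

**The function.** Let $\rho$ be the coordinate projection with $\rho(Tx)=x$. Let $e$ be a polynomial in the bias coordinates that equals $1$ at $b$ and $0$ on the rest of its finite orbit. For an $H$-invariant polynomial $\psi$, define
$$\phi(y)=\frac1{|G_b|}\sum_{g\in G}e(gy)\,\psi(\rho(gy)).$$
This polynomial is $G$-invariant. At $y=Tx$ only the terms with $g\in G_b$ survive, and each equals $\psi(x)$. ∎

### 4.5 Arbitrary backbones

We now show that these constructions are optimal. A narrow backbone has few large exceptional primes. At any other large prime, a cyclic symmetry brings a whole alternating group with it, and that group has too few invariants.

**Lemma 4.10.** *Let $n$ be sufficiently large, and let $G\le S_N$ with $N\le n^2/(25\log n)$. Then at most $10N/n$ primes greater than $n/2$ are exceptional for $G$. In particular, some prime in $(n/2,n]$ is not exceptional.*

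*Proof.* Fix $n$ and induct on $N$. The case $N=1$ is trivial.

Suppose $G$ preserves complementary nonempty sets of sizes $N_1$ and $N_2$. The kernel of its action on the first set is a normal subgroup of the group induced on the second. So each composition factor of $G$ occurs in one of the two induced groups. The count is at most $10(N_1+N_2)/n=10N/n$.

Suppose $G$ is transitive with $N_1\ge2$ blocks of size $N_2\ge2$, and let $K$ be the kernel of its action on the blocks. By the previous argument, each composition factor of $K$ occurs in the group that $K$ induces on some block. That group is normal in the group induced there by the stabilizer of the block, and these latter groups are isomorphic for all blocks. So each composition factor of $G$ occurs in one of two groups, of degrees $N_1$ and $N_2$. The count is at most $10(N_1+N_2)/n\le10N/n$.

Finally, suppose $G$ is primitive. If it contains $A_N$, no prime above $3$ is exceptional. Otherwise, let $p>n/2$ be a prime dividing $|G|$. An element of order $p$ has $q<2N/n$ cycles of length $p$, and the bound on $N$ gives $2q<p$. By Theorem 4.1, $0\le N-qp\le4q$, so
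$$N/q-4\le p\le N/q.$$
Each $q$ allows at most five values of $p$, giving at most $10N/n$ in total.

For the last assertion, $10N/n\le0.4\,n/\log n$, whereas $(n/2,n]$ contains $(0.5+o(1))\,n/\log n$ primes. ∎

**Lemma 4.11.** *Let $p\ge23$ be a prime that is not exceptional for $G\le S_N$, where $N<\binom p2$. Then every $\sigma\in G$ of order $p$ lies in a subgroup $B\cong A_p$ of $G$ with the same orbits as $\langle\sigma\rangle$. On each nontrivial orbit, $B$ acts as $A_p$ does on $p$ points.*

*Proof.* We first prove a statement about abstract groups.

**Claim.** *Let $E$ be a finite group for which $p$ is not exceptional and $p^p\nmid|E|$. Then each $\sigma\in E$ of order $p$ lies in a subgroup $L$ that has a surjection $\pi:L\to A_p$ whose kernel has order prime to $p$.*

Induct on $|E|$. Let $K$ be a minimal normal subgroup of $E$. The quotient $E/K$ satisfies both hypotheses. If $p\nmid|K|$, apply induction to $\sigma K$ and take the preimage.

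Otherwise $K\cong A_m^t$, with $m\ge p$ and $t<p$. We use the following observation.

> For any $p$-cycle $\alpha\in A_p$ and any $\kappa\in K$ with $\kappa^p=1$, there is a homomorphism $\theta:A_p\to K$ with $\theta(\alpha)=\kappa$.

To construct it, work in each factor $A_m$. Label each $p$-cycle of $\kappa$ so that it agrees with $\alpha$, and let $A_p$ act on all these cycles at once.

If $\sigma\in K$, take $\kappa=\sigma$ and $L=\theta(A_p)$.

If $\sigma\notin K$, induction gives a subgroup $\bar L\le E/K$ containing $\sigma K$, with a surjection $\pi$. Replace $\bar L$ by the subgroup generated by its elements of order $p$. This still maps onto $A_p$, because its image is a nontrivial normal subgroup.

The group $\operatorname{Out}(K)\cong\mathbb Z_2\wr S_t$ has order prime to $p$, so the map $\bar L\to\operatorname{Out}(K)$ is trivial. Since $K$ has trivial center, the preimage of $\bar L$ in $E$ is a direct product $K\times C$ with $C\cong\bar L$. Regard $\pi$ as a map on $C$, and write $\sigma=(\kappa,\gamma)$. Then $\kappa^p=1$, and $\pi(\gamma)$ is a $p$-cycle. Choose $\theta$ with $\theta(\pi(\gamma))=\kappa$. The subgroup
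$$L=\{(\theta(\pi(z)),z):z\in C\}$$
contains $\sigma$ and is isomorphic to $C$. This proves the claim.

Since $N<p^2$, the exponent of $p$ in $N!$ is less than $p$, so the claim applies to $G$. By Theorem 4.2, the resulting $L$ contains a subgroup $B\cong A_p$. Now $\langle\sigma\rangle$ is a Sylow $p$-subgroup of $L$, and $B$ also contains one. After conjugating $B$, we may assume $\sigma\in B$.

By Theorem 4.3, every nontrivial orbit of $B$ is a copy of the natural action on $p$ points. On such an orbit $\sigma$ is a $p$-cycle, so $B$ and $\langle\sigma\rangle$ have the same orbits. ∎

**Theorem 4.12** (Optimal width). *There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$ and $1\le r\le\infty$. If $G\le S_N$ realizes every $\mathbb Z_k$, $k\le n$, to degree $r$, then*
$$N\ge w_r(n)/25.$$
*The same holds with $D_{2k}$ in place of $\mathbb Z_k$. By Theorems 4.8 and 4.9, the optimal width for either family is $\Theta(w_r(n))$, uniformly in $r$.*

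*Proof.* For $r=1$, take $k=1$. Every coordinate $x_i$ must then factor through $T$, so $N\ge n$.

Let $r\ge2$. We may assume $N\le n^2/(25\log n)$. By Lemma 4.10, choose a nonexceptional prime $p\in(n/2,n]$. For large $n$ we have $N<\binom p2$. Put $s=\min\{r,\lfloor\log_2p\rfloor\}$.

**Step 1: an alternating group fixes $T(x^*)$.** Let $T$ be any layer enforcing $\mathbb Z_p$, with $Th=gT$. Choose $e\equiv1\pmod p$ divisible by the part of the order of $g$ that is prime to $p$. Then $\sigma=g^e$ has $p$-power order and satisfies $Th=\sigma T$. Since $N<p^2$, we have $\sigma^p=1$.

If $\sigma\ne1$, take $B$ from Lemma 4.11. The coordinates that $B$ moves can be arranged in a $p\times c$ array, with $c\le N/p$, on which $B$ acts by even row permutations. If $\sigma=1$, put $B=1$ and $c=0$.

The element $\sigma$ fixes $T(x^*)$, so this vector is constant on the orbits of $\langle\sigma\rangle$. These are also the orbits of $B$, so $B$ fixes $T(x^*)$.

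**Step 2: few Taylor classes are available.** A monomial of degree $s\le p-2$ misses two rows of the array. It is fixed by their transposition, so its $A_p$-orbit equals its $S_p$-orbit. Every $B$-invariant form of degree $s$ is therefore a polynomial in the polarized power sums and the fixed coordinates. By Lemma 4.6, every $G$-invariant $\phi\in C^s$ satisfies
$$\tau_s(\phi\circ T)\in\operatorname{span}\{[P_\alpha\circ M]:\alpha\in\mathbb N^c,\ |\alpha|=s\}.\tag{2}$$
This span has dimension at most $\binom{c+s-1}s\le(c+s)^s/s!$.

**Step 3: comparing dimensions.** Now suppose $T$ realizes $\mathbb Z_p$ or $D_{2p}$ to degree $r$. Since $2^s\le p$, Lemma 4.5 shows that the span in (2) has dimension at least $p^{s-1}/(4\,s!)$. Hence $c+s\ge p^{1-1/s}/2$. For large $n$ we also have $s\le\sqrt p/4\le p^{1-1/s}/4$. Therefore
$$N\ge pc\ge p^{2-1/s}/4.$$

If $s=r$, this gives $N\ge n^{2-1/r}/16$. Otherwise $s=\lfloor\log_2p\rfloor$ and $p^{1/s}\le4$. Then $N\ge n^2/64$, which contradicts our assumption on $N$ for large $n$. ∎

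So far one layer had to serve all targets with the same symmetry. In training, the layer may depend on the target. From degree three on, this freedom does not change the order of the width.

**Corollary 4.13.** *Fix an integer $r\ge3$, let $n$ be sufficiently large, and let $G\le S_N$ with $N\le n^{2-1/r}/25$. There is a prime $p\in(n/2,n]$ with the following property, for both $H=\mathbb Z_p$ and $H=D_{2p}$. Almost every $H$-invariant polynomial of degree at most $r$ lies outside the $C^r(X)$-closure of*
$$\{\phi\circ T:\ T\text{ enforces }H,\ \ \phi\in C^r(\mathbb R^N)\text{ is }G\text{-invariant}\}.$$

*Proof.* Choose $p$ as in the previous proof. For large $n$ we have $s=r$. Put $c_0=\lfloor N/p\rfloor\le\frac4{25}p^{1-1/r}$.

Steps 1 and 2 apply to every enforcing layer. Since $Mh=\sigma M$, the rows of the array in $Mu$ are, in some order,
$$(\ell_1(h^iu),\dots,\ell_c(h^iu)),\qquad 0\le i<p,$$
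for linear forms $\ell_a$. Pad these with zero forms so that $c=c_0$. By (2), every model has a Taylor class of the form
$$\sum_{|\alpha|=r}\lambda_\alpha\Big[\sum_{i=0}^{p-1}\prod_{a=1}^{c_0}\ell_a(h^iu)^{\alpha_a}\Big].$$

This is a single polynomial map in the $\lambda_\alpha$ and the coefficients of the $\ell_a$. Because $r\ge3$, its number of parameters is, for large $n$, at most
$$c_0n+\frac{(c_0+r)^r}{r!}\ \le\ O(p^{2-1/r})+\frac{p^{r-1}}{5^r\,r!}\ <\ \frac{p^{r-1}}{4\,r!}.$$
Let $Z\subseteq Q_r$ be the Zariski closure of its image. By Lemma 4.5, the Taylor classes of the targets fill a linear space of dimension greater than $\dim Z$. Hence the targets $\psi$ with $\tau_r(\psi)\in Z$ form a proper algebraic subset, which has measure zero.

Since $Z$ is closed and $\tau_r$ is continuous on $C^r(X)$, every limit of models has its Taylor class in $Z$. ∎

The lower bound depends on $G$ acting by permutations. The definitions of Section 4.1 make sense for any linear action, and the Fourier representations used in steerable networks (Worrall et al., 2017) behave quite differently.

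**Proposition 4.14.** *A linear action of $SO(2)$ on $\mathbb R^{3n}$ realizes every $\mathbb Z_k$, $k\le n$, to degree $\infty$, without bias. Its extension to $O(2)$ does the same for every $D_{2k}$.*

*Proof.* Let a unit complex number $\omega$ act on $\mathbb C^n\times\mathbb R^n$ by $z_j\mapsto\omega^jz_j$ for $0\le j<n$, fixing the real coordinates. Set $z_j=\sum_{t<k}x_te^{2\pi\mathrm i jt/k}$ for $j<k$, and $z_j=0$ otherwise. Copy $x_k,\dots,x_{n-1}$ to the real coordinates. A shift of $x$ acts as a $k$-th root of unity, so this layer enforces $\mathbb Z_k$.

An invariant target is a polynomial in $z_0$, the fixed coordinates, and monomials $z_{j_1}\cdots z_{j_s}$ with $1\le j_a<k$ and $\sum_aj_a=mk$ for an integer $m$. Necessarily $m<s$. On real inputs, $z_j=\overline{z_{k-j}}$ for $1\le j<k$. Making this substitution in $m$ of the factors changes the total frequency from $mk$ to $0$, which gives an $SO(2)$-invariant monomial with the same values. Do this for each monomial, and let $\phi$ be the real part of the result.

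The reflection $t\mapsto-t$ acts by complex conjugation. For a dihedral target, average $\phi$ over conjugation. ∎

## 5 DISCUSSION

### 5.1 The Divisibility Condition

The table compares the widths needed for cyclic groups.

| Backbone | Orders reached | Cubic targets | All degrees |
|---|---|---|---|
| Cyclic (Karjol et al., 2023) | $k\mid n$ | at most $2n$ | at most $2n$ |
| Scalar Deep Sets | $k\le n$ | $(1+o(1))n^3/6$ | $e^{\Omega(\sqrt n)}$ |
| Best permutation group | $k\le n$ | $\Theta(n^{5/3})$ | $\Theta(n^2/\log n)$ |
| Rotation group | $k\le n$ | at most $3n$ | at most $3n$ |

Keeping a separate cycle for each $k$ costs $O(n^2)$. When all degrees are required, no permutation backbone improves on this by more than a logarithmic factor.

### 5.2 Polynomial Regression

The benchmark $\sum_ix_ix_{i+1}^2$ of Karjol et al. (2023) is a polarized power sum in two channels, so it can be represented at linear width for every $k$. Corollary 4.13 shows that this is atypical. For generic invariant cubics, width of order $n^{5/3}$ is necessary.

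### 5.3 Limitations

The lower bounds use $r$ derivatives of $\phi$ at the single point $T(x^*)$. They apply to exactly invariant networks with smooth activations and smooth pooling, of any depth or internal size. They do not apply to ReLU or sorting networks. Nor do they exclude uniform approximation by models whose higher derivatives diverge.

Theorem 4.9 uses a bias. Without one, our bounds for $r=\infty$ leave a gap between $n^2/\log n$ and $n^2$. All results concern representation, and we make no claim about optimization.

## 6 CONCLUSION

We determined, up to absolute constants, the width that a permutation backbone needs to represent cyclic and dihedral polynomial targets of every order smoothly. It is superlinear as soon as the targets are quadratic, so no choice of permutation group removes the divisibility condition at the original width. A rotation backbone removes it while keeping the width linear.
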